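# Exact first-order realization, in a larger space, of perturbed inertial primal-dual dynamics with analytic coefficients for smooth convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the perturbed inertial primal-dual dynamic of He, Hu and Fang for linearly constrained convex optimization. For analytic damping, extrapolation and scaling coefficients, and an objective with Lipschitz gradient, we construct an explicit first-order algorithm. On every bounded time interval, its output is exactly the projection of a trajectory of the same dynamic, for a convex extension of the objective to a larger Hilbert space and an arbitrarily small perturbation.

Under a uniform energy decay condition and a slow variation condition on the coefficients, one extension and one trajectory serve for the whole infinite run. The algorithm then inherits every convergence rate and every trajectory convergence theorem that holds for the perturbed dynamic on all continuously differentiable convex problems in Hilbert spaces. No discrete Lyapunov analysis is needed. Up to logarithmic factors, the number of oracle calls is the integral of the local frequency of the dynamic. For Nesterov-type coefficients this matches the known lower complexity bound.

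## 1. Introduction

### 1.1. Problem statement

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $f:\mathcal H_1\to\mathbb R$ convex and continuously differentiable, $A:\mathcal H_1\to\mathcal H_2$ bounded and linear, and $b\in\mathcal H_2$. For the problem

$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$

He, Hu and Fang [1] studied the dynamic

$$\begin{cases}\ddot x+\alpha(t)\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\delta(t)\dot\lambda)+\sigma A^T(Ax-b)\big)+\epsilon(t),\\ \ddot\lambda+\alpha(t)\dot\lambda=\beta(t)\big(A(x+\delta(t)\dot x)-b\big),\end{cases}\tag{2}$$

where $t\ge t_0$, the functions $\alpha,\beta,\delta$ are positive, and $\sigma\ge0$. We write

$$\mathcal L^\sigma(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac\sigma2\|Ax-b\|^2,\qquad\mathcal L=\mathcal L^0 .$$

We assume that $\mathcal L$ has a saddle point $z^*=(x^*,\lambda^*)$, and put $f^*=f(x^*)$.

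The paper [1] obtains rates for many choices of the coefficients. It ends by asking how to discretize (2) so that these rates are kept. We answer this question, up to logarithmic factors, with one algorithm for all analytic coefficients and all objectives with Lipschitz gradient.

We use three features of the theorems in [1]: they hold in every Hilbert space, they involve no Lipschitz constant, and they allow a perturbation in the primal equation. An algorithm therefore need not approximate the trajectory of (2) for $f$. It is enough to compute the projection of a trajectory for *some* convex extension of $f$. In our construction, the discretization error becomes the kinetic energy of a rapidly oscillating auxiliary variable, which the algorithm never computes.

Two difficulties have to be overcome.

- The constraint bends the path out of every fixed low-dimensional plane. The objective must nevertheless be controlled along whole arcs from few evaluations.
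- Convergence of a trajectory is not a statement about bounded intervals. To transfer it, we need a single differentiable extension for all times.

### 1.2. Related works

#### 1.2.1. Inertial primal-dual dynamics

Zeng, Lei and Chen [2] introduced (2) with damping proportional to $1/t$. General coefficients were treated in [1] and by Attouch et al. [3]. Boţ and Nguyen [4] and Hulett and Nguyen [5] proved weak convergence of trajectories for Lipschitz gradients. He et al. [6] obtained trajectory convergence and $o(t^{-2})$ rates without that assumption.

#### 1.2.2. From dynamics to algorithms

Algorithms related to particular cases of (2) appear in [7, 8, 9], each with its own discrete analysis. For unconstrained problems, the program begun in [10, 11] has led to general frameworks, such as approximate duality gaps [12] and weak discrete gradients [13]. These frameworks discretize a given proof. Direct Runge–Kutta discretization [14] requires higher smoothness and loses a power in the rate.

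For methods that access $A$ only through products, Ouyang and Xu [15] proved a lower bound of order $L/Q^2+\|A\|/Q$ after $Q$ calls, where $L$ is the Lipschitz constant of $\nabla f$. Methods of this order are known [16]. Faster rates are possible when the smallest nonzero singular value of $A$ is supplied [17]. We do not improve these complexities. Our contribution is a transfer principle that is independent of the property transferred and of its proof.

#### 1.2.3. Ideas used in the proofs

Viewing a computed path as an exact solution of another problem is the idea of backward error analysis [18]. Closest in spirit is the transfer theorem of Kerger et al. [19], which explains inexact oracle answers by another convex function. Energy stored in fast oscillations is familiar from homogenization in mechanics [20]. Our extension step is convex interpolation [21, 22], with the envelope formula of [23]. Our test points are extrapolations of Nesterov type.

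### 1.3. Organisation

Section 2 states and proves the main theorem and applies it to the coefficients of [1]. Section 3 discusses its limits. Two technical lemmas are proved in the Appendix.

## 2. Main results

From now on $\nabla f$ is $L$-Lipschitz with $L>0$, and

$$L_A=L+\|A\|+\sigma\|A\|^2,\qquad B=\frac{\|\nabla f(0)\|+(1+\sigma\|A\|)\|b\|}{L_A}.$$

One *call* returns $f(y)$, $\nabla f(y)$, $Ay$ and $A^Tv$ for a chosen pair $(y,v)$. Inner products, linear combinations and scalar computations are exact and are not counted. Scalar computations include Taylor coefficients and quadratures of the coefficient functions.

A solution of (2) has a locally Lipschitz velocity and satisfies (2) almost everywhere. The letter $C$ denotes absolute constants.

**Assumption (H).** There is a positive $C^1$ function $\omega$, with $|\dot\omega|\le\omega^2$, such that for each $t\ge t_0$ the coefficients extend holomorphically to the disc of centre $t$ and radius $1/\omega(t)$. On this disc,

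$$|\alpha|\le\omega(t),\qquad|\beta'|\le\omega(t)|\beta|,\qquad L_A|\beta|\le\omega(t)^2,\qquad\|A\|\,|\beta\delta|\le\omega(t).$$

Thus $\omega$ bounds the local frequency of (2). We set

$$N(t)=\int_{t_0}^t\omega,\qquad h_k=\frac1{20\,\omega(t_k)},\qquad t_{k+1}=t_k+h_k .$$

Then $t_k\to\infty$. Since $1/\omega$ is 1-Lipschitz, $k\le21N(t_k)$.

Fix a continuous weight $w>0$ and a tolerance $\eta\in(0,1]$.

**Definition 2.1.** A *lift* of a path $(x,\lambda)$ on an interval $I$ starting at $t_0$ consists of a convex $C^1$ function $\tilde f$ on $\mathcal H_1\times L^2(\mathbb R)$ and a curve $\xi:I\to L^2(\mathbb R)$ with the following properties.

- $\tilde f(y,v)\ge\tilde f(y,0)=f(y)$ for all $(y,v)$.
- $((x,\xi),\lambda)$ solves (2) on $I$ for $\tilde f$, $\tilde A(y,v)=Ay$ and $b$, with a perturbation satisfying $\int_Iw\|\tilde\epsilon\|\le\eta$.
- $\|\xi(t_0)\|\le\eta$, $\|\dot\xi(t_0)\|\le\eta$, and $\tilde f(x(t),\xi(t))\le f(x(t))+\eta$ on $I$.

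**Definition 2.2.** Put

$$\mathcal V(t)=\mathcal L^\sigma(x,\lambda^*)-f^*+\frac1\beta\Big(\|\dot x\|^2+\|\dot\lambda\|^2+\frac{\|\lambda-\lambda^*\|^2}{\delta^2}\Big).$$

The dynamic is *uniformly dissipative* for $w$ if for each $R$ there is a function $\kappa_R(t)\to0$ with the following property. For every convex $C^1$ problem in Hilbert spaces, every solution on an interval $[t_0,T]$ with $\mathcal V(t_0)+\|x(t_0)-x^*\|\le R$ and $\int w\|\epsilon\|\le1$ satisfies $\mathcal V\le\kappa_R$.

This is a condition on the coefficients, not on the problem. We verify it for the optimal scalings of [1] in Section 2.5.

**Theorem 2.1.** *Let $f$ be convex with $L$-Lipschitz gradient, and assume (H). There is a deterministic algorithm which, from any initial position and velocity, computes a path $z=(x,\lambda)$ on $[t_0,\infty)$ with the following properties.*

*(i) Computing the path on $[t_0,t_k]$ takes at most $CN(t_k)\Lambda_k^{13}$ calls, where*

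$$\Lambda_k=\log\Big(2+k+\eta^{-1}+B+\max_{[t_0,t_k]}\big(w+\beta^{-1}+\omega+\omega^{-1}+\|z\|+\|\dot z\|\big)\Big).$$

*(ii) On every interval $[t_0,T]$ the path has a lift for which $\nabla\tilde f$ is Lipschitz.*

*(iii) Suppose in addition that the dynamic is uniformly dissipative for $w$ and that*

$$\alpha+|\dot\beta|/\beta+|\dot\omega|/\omega=\mathcal O(\sqrt\beta).\tag{3}$$

*Then the path has a lift on the whole of $[t_0,\infty)$.*

**Remark 2.1 (What transfers).** Minimizing $\tilde f(y,\cdot)$ gives $f(y)$. Hence $((x^*,0),\lambda^*)$ is a saddle point of the lifted problem, and every lifted saddle point projects to a saddle point of (1).

Projection leaves $\lambda$ and $Ax-b$ unchanged. It does not increase objective values, distances or speeds, and it preserves weak and strong convergence. Also $f(x)-f^*\ge-\|\lambda^*\|\|Ax-b\|$.

Now consider any theorem valid for all convex $C^1$ problems in Hilbert spaces and all perturbations with $\int w\|\epsilon\|<\infty$. Under (iii), its $\mathcal O$ rates, $o$ rates and integral bounds for these quantities hold for the computed path. So does convergence to a saddle point. Without the hypotheses of (iii), part (ii) still transfers upper bounds whose constants depend only on bounds for the initial data and for $\int w\|\epsilon\|$.

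### 2.1. Computing one step

A *minorant* is an affine function $\ell\le f$, and its *gap* is $\gamma_\ell=f-\ell$. The tangent minorant at $y$ is denoted by $T_y$. Since $\gamma_\ell$ is nonnegative and has $L$-Lipschitz gradient,

$$\|\nabla f(y)-\nabla\ell\|^2\le2L\gamma_\ell(y),\qquad\Big|\sqrt{\gamma_\ell(y)}-\sqrt{\gamma_\ell(y')}\Big|\le\sqrt{L/2}\,\|y-y'\|.\tag{4}$$

For an integer $p\ge2$, divide $[0,2^{-p}]$ and each of the intervals $[2^{-i},2^{1-i}]$, $1\le i\le p$, into $100p^2$ equal parts. This gives a grid

$$0=\tau_0<\dots<\tau_n=1,\qquad n=100p^2(p+1).$$

For a polynomial curve $X:[0,1]\to\mathcal H_1$ of degree at most $p$, define

$$x_i=X(\tau_i),\qquad y_i=x_i+2n(x_{i+1}-x_i),\qquad d_i=f(x_i)-T_{y_i}(x_i).\tag{5}$$

These finitely many numbers control $f$ along the whole curve.

**Lemma 2.1.** *Let $d>0$ and $0\le j\le n$. Suppose that $d_i\le d$ for all $i<j$, and that $L\|X(\tau)-X(0)\|^2\le d$ for $\tau\le2^{-p}$. Then every minorant $\ell$ satisfies*

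$$\gamma_\ell(X(\tau))\le4\gamma_\ell(x_j)+6nd\qquad\text{for }0\le\tau\le\tau_{\min(j+1,n)}.$$

*Proof.* Put $a_i=\gamma_\ell(x_i)$. For $i<j$,

$$2n\,\ell(x_{i+1})-(2n-1)\ell(x_i)=\ell(y_i)\le T_{y_i}(y_i)\le2nf(x_{i+1})-(2n-1)(f(x_i)-d).$$

Hence $a_i\le d+\frac{2n}{2n-1}a_{i+1}$. Since $(1-\frac1{2n})^n\ge\frac12$, we get

$$a_i\le2(a_l+nd)\qquad(i\le l\le j).\tag{6}$$

For $\tau\le2^{-p}$, (4) gives $\gamma_\ell(X(\tau))\le2a_0+d$, and the claim follows from (6).

Let $\tau>2^{-p}$, and let $l\le j$ be the largest index with $\tau_l<\tau$. Consider the real polynomial $P=(T_{x_j}-\ell)\circ X$. By (6), applied to $T_{x_j}$, the gap of $T_{x_j}$ at $x_i$ is at most $2nd$ for $i\le j$. Therefore

$$a_i-2nd\le P(\tau_i)\le a_i,\qquad M:=\max_{i\le l}|P(\tau_i)|\le2(a_l+nd).$$

Markov's inequality [24] states that $\max_{[0,\tau]}|P'|\le(2p^2/\tau)\max_{[0,\tau]}|P|$. The cells $[\tau_i,\tau_{i+1}]$ with $i\le l$ cover $[0,\tau]$ and have length at most $\tau/(100p^2)$. On the part of each cell inside $[0,\tau]$, the polynomial thus varies by at most $\frac1{50}\max_{[0,\tau]}|P|$.

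It follows that $\max_{[0,\tau]}|P|\le\frac{50}{49}M$ and $|P(\tau)-P(\tau_l)|\le M/49$. Using (6) again,

$$-3nd\le P(\tau)\le3(a_j+nd).$$

The lower bound holds for every minorant. Choosing $T_{X(\tau)}$ gives $(f-T_{x_j})(X(\tau))\le3nd$. Adding the upper bound for the given $\ell$ completes the proof. ∎

We now fix a step $[t_k,t_{k+1}]$, write $h=h_k$, and fix a length $\zeta>0$. The algorithm replaces $\nabla f(x(t))$ in (2) by the slope $G(t)$ of a piecewise constant family of minorants $\ell_t$. It tracks the gap $\gamma(t)=\gamma_{\ell_t}(x(t))$ and the *reserve*

$$U(t)=L\zeta^2+\int_{t_k}^t\langle G-\nabla f(x),\dot x\rangle .\tag{7}$$

While $\ell_t$ is constant we have $\dot U=-\dot\gamma$, so $U$ can be computed from function values. Put

$$Y=\|x\|+\|\lambda\|+h\|\dot x\|+h\|\dot\lambda\|+\sqrt{U/L}+B,\qquad S=Y(t_k),\qquad p=\lceil C_0\log(2S/\zeta)\rceil,$$

where $C_0$ is a large absolute constant. To *propagate* with a slope $G$ means to apply Lemma A.1. This solves (2), with $\nabla f(x)$ replaced by $G$, up to a small primal perturbation. The primal component is a polynomial of degree at most $p$.

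**Algorithm (one step).** Starting from $\bar t=t_k$, repeat the following *round* until $\bar t=t_{k+1}$.

1. Set $\bar U=U(\bar t)$, $d=\bar U/(10^4n^2)$ and $\Delta=\min(h/n^2,\,t_{k+1}-\bar t)$.
2. As a trial, propagate with slope $\nabla f(x(\bar t))$. Let $X(\tau)$ be the trial primal position at time $\bar t+\tau\Delta$.
3. Compute (5). Let $j$ be the first index with $d_j>d$, or $j=n$ if there is none.
4. Starting again from $\bar t$, propagate with the slope of $\ell=T_{x_j}$ until time $\bar t+\tau_j\Delta$.
5. If $j<n$, continue until time $\bar t+\tau_{j+1}\Delta$ with the slope of
$$\ell'=(1-\vartheta)\ell+\vartheta T_{y_j},\qquad\vartheta=\min\{1,\bar U/(100d_j)\}.$$
6. Let $\bar t$ be the time reached.

Each round either covers its whole window or increases the reserve by a definite factor. This bounds the number of rounds.

**Proposition 2.1.** *The step ends after at most $Cp^{13}$ calls. The path satisfies (2), with $G$ in place of $\nabla f(x)$ and with $\|\epsilon\|\le\zeta/h^2$. For $t_k\le t'\le t\le t_{k+1}$,*

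$$\gamma(t)<\tfrac1{14}U(t),\qquad U(t)>\tfrac34L\zeta^2,\qquad U(t')<\tfrac32U(t).\tag{8}$$

*Proof.* As long as (8) and the bound on $\epsilon$ hold, (4) gives

$$\|G-\nabla f(x)\|\le\sqrt{LU},\qquad\Big|\frac d{dt}\sqrt{U/L}\Big|\le\|\dot x\|.\tag{9}$$

Assumption (H) then gives $h\dot Y\le CY$. So $Y\le C_1S$, where $C_1$ depends neither on $C_0$ nor on the number of rounds.

We argue by induction over the rounds. Suppose the assertions hold up to $\bar t$. Every propagation in the next round whose slope is within $\sqrt{L\bar U}$ of $\nabla f(x(\bar t))$ has $h^2\|\epsilon\|\le C2^{-p}S\le\zeta$ when $C_0$ is large. Also $\|X'\|\le CS$. Since $n=\mathcal O(p^3)$, a large $C_0$ ensures $L\|X(\tau)-X(0)\|^2\le d$ for $\tau\le2^{-p}$.

**Along the trial curve.** We have $\gamma_\ell(x_j)=0$ and, if $j<n$, $\gamma_{\ell'}(x_j)=\vartheta d_j\le\bar U/100$. By Lemma 2.1, both gaps are at most $0.05\bar U$ along $X([0,\tau_{\min(j+1,n)}])$. Applying (4) at $X(0)$ shows that both slopes are within $\sqrt{L\bar U}$ of $\nabla f(x(\bar t))$.

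Along $X$, the reserve would change in item 4 by $\gamma_\ell(x_0)-\gamma_\ell(x_j)\ge0$. If $j<n$, convexity bounds the gap of $T_{y_j}$ at $x_{j+1}$ by $(1-\frac1{2n})d_j$. The change in item 5 would therefore be

$$\gamma_{\ell'}(x_j)-\gamma_{\ell'}(x_{j+1})\ge\frac{\vartheta d_j}{2n}-6(1-\vartheta)nd\ge\frac d{2n}=\frac{\bar U}{2\cdot10^4n^3}.$$

The second inequality uses $d_j>d$ when $\vartheta=1$, and $\vartheta d_j=\bar U/100$ otherwise.

**Along the actual path.** The forcing terms of the actual and trial paths differ by at most

$$\beta\sqrt{L\bar U}+2\zeta/h^2\le Ch^{-2}\sqrt{\bar U/L}.$$

By Lemma A.1(b), their primal components differ by at most $Cn^{-4}\sqrt{\bar U/L}$. By (4), the gaps above differ by at most $Cn^{-4}\bar U$.

Take $C_0$, and hence $n$, large. During the round we then have $\gamma\le0.06\bar U$ and $|U-\bar U|\le0.12\bar U$. At its end,

$$U\ge(1+10^{-5}n^{-3})\bar U\quad\text{if }j<n,\qquad U\ge(1-Cn^{-4})\bar U\quad\text{if }j=n.$$

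There are at most $n^2$ rounds with $j=n$, and the product of their factors is at least $0.9$. This proves (8) through the present round and closes the induction.

Since $U\le LC_1^2S^2$, at most $Cn^3p$ rounds have $j<n$. Each round takes at most $Cn$ calls. The total is at most $Cn^4p\le Cp^{13}$. ∎

### 2.2. Lifting a path

We next realize approximate gradients as true gradients in a larger space. Put

$$c(t)=\alpha(t)+\frac{\dot\beta(t)}{2\beta(t)}.$$

**Proposition 2.2.** *There is an absolute constant $\nu>0$ with the following property. Let $I=[t_0,T]$ or $I=[t_0,\infty)$. Let $x:I\to\mathcal H_1$ have locally Lipschitz velocity, and let $\ell_t$ be minorants with locally Lipschitz slopes $G(t)$. Let $\pi\ge0$ be smooth, and let $\theta>0$ satisfy*

$$\tfrac12\dot\theta+c\theta=\langle G-\nabla f(x),\dot x\rangle+\pi,\qquad\gamma_{\ell_t}(x(t))\le\tfrac1{10}\theta(t).\tag{10}$$

*Let $F>0$ be of class $C^1$, put $g=\sqrt{\theta/\beta}/F$, and assume*

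$$g\Big(\frac{|\dot\theta|+\pi}\theta+\frac{|\dot\beta|}\beta+\frac{|\dot F|}F+\alpha\Big)\le\nu,\tag{11}$$

$$\|G(t)-\nabla f(x(t))\|\,\|\ddot x(u)\|\le\nu\beta(t)F(t)^2\quad\text{for a.e. }u\in I\text{ with }|u-t|\le2g(t).\tag{12}$$

*If $I$ is unbounded, assume also that $\theta+F\to0$.*

*Then there are a convex $C^1$ function $\tilde f$ with $\tilde f(y,v)\ge\tilde f(y,0)=f(y)$, and a curve $\xi$ in $L^2(\mathbb R)$, such that*

$$\nabla_y\tilde f(x,\xi)=G,\qquad\ddot\xi+\alpha\dot\xi=-\beta\nabla_v\tilde f(x,\xi)+\epsilon_1,\qquad\int_Iw\|\epsilon_1\|\le\frac\eta2+\int_Iw\pi\sqrt{\beta/\theta}.$$

*Moreover $\|\dot\xi\|^2=\beta\theta$, $\|\xi\|\le C\theta/F$ and $\tilde f(x,\xi)\le f(x)+\eta$. If $I$ is bounded, $\nabla\tilde f$ is Lipschitz.*

*Proof.* **Step 1: the auxiliary motion.** Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi'\|_{L^2}=1$, and put $e(\varphi)=\psi(\cdot-\varphi)\in L^2(\mathbb R)$. Integration by parts gives $\langle e,e'\rangle=\langle e',e''\rangle=0$, $\langle e,e''\rangle=-1$, and

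$$\langle e''(0),e(v)-e(0)-ve'(0)\rangle=\tfrac12\|e'(v)-e'(0)\|^2\ge c_0v^2\qquad(|v|\le2),\tag{13}$$

with $c_0>0$. Indeed, $e''(0)\ne0$, and $\psi'$ differs from each of its nontrivial translates.

By (11), $|\dot g|=\mathcal O(\nu)$. Hence $\theta,\beta,F$ and $g$ change by factors $1+\mathcal O(\nu)$ on each window $|u-t|\le2g(t)$.

Take the points $u_0=t_0$, $u_{i+1}=u_i+g(u_i)$. Interpolate the values of $\theta/F$ at these points by rescaled copies of a fixed smooth step function. If there is a last point in $I$, continue by a constant after it. We obtain a smooth function $\varrho$ with

$$\varrho=(1+\mathcal O(\nu))\,\theta/F,\qquad g|\dot\varrho|+g^2|\ddot\varrho|=\mathcal O(\nu)\varrho.$$

Define

$$\xi=\varrho\,e(\varphi),\qquad\dot\varphi=\varrho^{-1}\sqrt{\beta\theta-\dot\varrho^2\|\psi\|^2},\qquad\varphi(t_0)=0.$$

Then $\|\dot\xi\|^2=\beta\theta$ exactly. Also $\dot\varphi=(1+\mathcal O(\nu))/g$ and $\ddot\varphi=\mathcal O(\nu)/g^2$. Since $\theta/g^2=\beta F^2$,

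$$\ddot\xi=\beta F\big(e''(\varphi)+\mathcal O(\nu)\big).\tag{14}$$

Choose a smooth function $m>0$ so small that

$$m\le\min(\eta,\theta/10),\qquad g|\dot m|+g^2|\ddot m|\le\nu\theta,\qquad\int_Iw|\dot m|\sqrt{\beta/\theta}\le\eta/2.$$

A locally finite sum of sufficiently small bumps has these properties. Put

$$\epsilon_1=\frac{\pi+\dot m}\theta\,\dot\xi,\qquad\Gamma=\frac{\epsilon_1-\ddot\xi-\alpha\dot\xi}\beta=-F\big(e''(\varphi)+\mathcal O(\nu)\big).$$

The required bound on $\epsilon_1$ holds. The curve $\Gamma$ is locally Lipschitz, and $\Gamma(t)$ is supported in $\varphi(t)+[0,1]$. For small $\nu$, using (10),

$$\langle\Gamma,\xi\rangle\ge\tfrac12\theta,\qquad\langle\Gamma,\dot\xi\rangle=\pi+\dot m-\tfrac12\dot\theta-c\theta=\dot m-\langle G-\nabla f(x),\dot x\rangle.\tag{15}$$

**Step 2: the convexity inequalities.** We prescribe the following values and gradients.

- At each point $(y,0)$: the value $f(y)$ and the gradient $(\nabla f(y),0)$.
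- At each point $P_t=(x(t),\xi(t))$: the value $f(x(t))+m(t)$ and the gradient $(G(t),\Gamma(t))$.

For such a point $P$, write $V_P$ for its value, $\nabla_P$ for its gradient and $y_P$ for its first component. Put $m_P=V_P-f(y_P)\ge0$ and

$$D(P,P')=V_P-V_{P'}-\langle\nabla_{P'},P-P'\rangle.$$

If $P'=(y,0)$, then

$$D(P,P')=m_P+(f-T_y)(y_P).\tag{16}$$

Next let $P'=P_t$, and let $P$ be either $(y,0)$ or $P_u$ with $|u-t|>2g(t)$. The second component of $P$ is orthogonal to $\Gamma(t)$, because their supports are disjoint. By (10) and (15),

$$\begin{aligned}D(P,P_t)&=m_P+\gamma_{\ell_t}(y_P)-\gamma_{\ell_t}(x(t))-m(t)+\langle\Gamma(t),\xi(t)\rangle\\&\ge m_P+\gamma_{\ell_t}(y_P)+\tfrac14\theta(t).\end{aligned}\tag{17}$$

Finally let $|u-t|\le2g(t)$. Then $D(P_u,P_t)=(f-T_{x(t)})(x(u))+J(u)$, where

$$J(u)=m(u)-m(t)+\langle\nabla f(x(t))-G(t),x(u)-x(t)\rangle-\langle\Gamma(t),\xi(u)-\xi(t)\rangle.$$

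By (15), $J(t)=J'(t)=0$. With $v=(u-t)/g(t)$, (12) and (14) give, almost everywhere,

$$J''(u)=\frac{\theta(t)}{g(t)^2}\big(\langle e''(0),e''(v)\rangle+\mathcal O(\nu)\big).$$

Integrating twice and using (13), we obtain for small $\nu$

$$D(P_u,P_t)\ge(f-T_{x(t)})(x(u))+\tfrac12c_0\theta(t)v^2.\tag{18}$$

**Step 3: the extension.** Put $q_{P_t}=\|G(t)-\nabla f(x(t))\|+\|\Gamma(t)\|$ and $q_{(y,0)}=0$. By (4) and (16)–(18), $D\ge0$ and

$$\|\nabla_P-\nabla_{P'}\|\le\sqrt{2LD(P,P')}+q_P+q_{P'}.\tag{19}$$

Since $q_{P_t}\le\sqrt{L\theta(t)}+CF(t)$, the numbers $q_P$ are bounded. When $I$ is unbounded, they tend to zero as $t\to\infty$.

Fix a compact interval $I_0\subset I$. Consider the pairs in which at least one point is $P_t$ with $t\in I_0$.

- In cases (16) and (17), $D$ has a positive lower bound.
- In case (18), both times lie in a fixed compact interval. There $D$ is at least a multiple of $|u-t|^2$, and the prescribed gradient is Lipschitz in time.

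So all these pairs satisfy $\|\nabla_P-\nabla_{P'}\|\le M\sqrt{D(P,P')}$ for some $M=M(I_0)$.

For the remaining pairs, $q_P+q_{P'}$ in (19) is as small as we wish when $I_0$ is large. It is zero when $I_0=I$. Lemma A.2 now gives $\tilde f$. Convexity and $\nabla_v\tilde f(y,0)=0$ give $\tilde f(y,v)\ge f(y)$. ∎

### 2.3. Proof of Theorem 2.1

Let $w_k$ be the maximum of $1+w+\beta^{-1/2}$ on $[t_k,t_{k+1}]$. On this step, run the algorithm of Section 2.1 with

$$\zeta_k=\min_{i\le k}\frac{\eta h_i}{10(i+1)^2w_i}.$$

Part (i) follows from Proposition 2.1 and $k\le21N(t_k)$.

**Smoothing the slopes.** Just before each switching time, replace $\ell_t$ by the linear interpolation in time between the old and the new minorant. The path is not changed, and $U$ is redefined by (7). At $t_{k+1}$, the new minorant has gap less than $L\zeta_{k+1}^2/14<U(t_{k+1}^-)/10$.

Each step has finitely many switches. By taking the interpolation intervals short, we obtain on each step

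$$\gamma\le U/10,\qquad U\ge L\zeta_k^2/2,\qquad U(t')\le2U(t)\quad(t'\le t).\tag{20}$$

The change in $\beta G$ is moved into $\epsilon$. We can arrange that $\int_{t_k}^{t_{k+1}}\|\epsilon\|\le2\zeta_k/h_k$.

**The function $\theta$.** On step $k$, let $\pi$ be a rescaled fixed nonnegative bump with integral $2L\zeta_{k+1}^2$. Define $\theta$ by the equation in (10), with $\theta(t_0)=2L\zeta_0^2$.

Suppose that $\theta(t_k)\ge2L\zeta_k^2$. On step $k$ we have $\int2|c|\le0.15$. Variation of constants, integration by parts and (20) give

$$\tfrac12\theta(t)\ge U(t)-(e^{0.15}-1)\max_{[t_k,t]}U+e^{-0.15}\int_{t_k}^t\pi\ \ge\ \tfrac12U(t)+\tfrac12\int_{t_k}^t\pi .$$

Thus $\theta\ge U$ on the step, and $\theta(t_{k+1})\ge2L\zeta_{k+1}^2$. By induction, (10) holds for all $t\ge t_0$.

Since $\sqrt{L\beta}\le1/(20h_k)$, we also have $\int_{t_k}^{t_{k+1}}\pi\sqrt{\beta/\theta}\le\zeta_k/h_k$. Whenever Proposition 2.2 applies, the total perturbation $\tilde\epsilon=(\epsilon,\epsilon_1)$ therefore satisfies

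$$\int w\|\tilde\epsilon\|\le\frac\eta2+\sum_{k\ge0}\frac{3w_k\zeta_k}{h_k}\le\eta .$$

Moreover $\|\dot\xi(t_0)\|=\sqrt{2L\beta(t_0)}\,\zeta_0\le\eta$, and $\|\xi(t_0)\|\le\eta$ if $F(t_0)$ is large.

**Proof of (ii).** On $[t_0,T]$, conditions (11) and (12) hold when $F$ is a sufficiently large constant. Proposition 2.2 gives the lift.

**Proof of (iii).** Here constants may depend on the problem, and limits are taken as $t\to\infty$. The lifts from (ii) have uniformly bounded initial data, and all of them satisfy $\|\dot\xi\|^2/\beta=\theta$ with the same $\theta$. Applying uniform dissipativity to them gives

$$\mathcal V(t)+\theta(t)\to0\tag{21}$$

along the computed path. By construction, $\zeta_k=o(h_k\sqrt{\beta(t_k)})$. Hence (9) and (21) yield

$$\|G-\nabla f(x)\|=o(\sqrt\beta/\omega).$$

This holds for the slopes both before and after smoothing.

By (4) and (21), $\nabla f(x)-\nabla f(x^*)\to0$ and $\sigma(Ax-b)\to0$. Also

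$$\beta\|A^T(\lambda-\lambda^*+\delta\dot\lambda)\|\le\omega\big(\|\lambda-\lambda^*\|/\delta+\|\dot\lambda\|\big)=o(\omega\sqrt\beta).$$

Use these bounds and $\nabla f(x^*)=-A^T\lambda^*$ in the primal equation of Proposition 2.1. They give $\|\ddot x\|=o(\omega\sqrt\beta)$.

By (3), $\beta^{-1/2}$ is Lipschitz, so $\int^\infty\sqrt\beta=\infty$. Also, for a small $c_1>0$, the functions $\beta$ and $\omega$ vary by bounded factors on $|u-t|\le c_1/\sqrt{\beta(t)}$. Therefore

$$j_1(t):=\operatorname*{ess\,sup}_{|u-t|\le c_1/\sqrt{\beta(t)}}\frac{\|G(t)-\nabla f(x(t))\|\,\|\ddot x(u)\|}{\beta(t)}\to0.$$

On step $k$ we have $\pi\le CL\zeta_k^2/h_k$ and $\theta\ge L\zeta_k^2/2$, so $\pi/\sqrt{\beta\theta}\to0$. By (3), (10) and (21),

$$j_2:=\sqrt{\frac\theta\beta}\Big(\frac{|\dot\theta|+\pi}\theta+\frac{|\dot\beta|}\beta+\alpha+\sqrt\beta\Big)=\mathcal O\Big(\sqrt\theta+\frac{\|\dot x\|}{\sqrt\beta}+\frac\pi{\sqrt{\beta\theta}}\Big)\to0.$$

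Choose a continuous nonincreasing function $F_0\to0$, with $F_0(t_0)$ large, such that

$$F_0\ge\sqrt{j_1/\nu}+j_2/\nu+2\sqrt\theta/c_1 .$$

Solve $\dot F=\sqrt\beta\,(F_0-F)$ with $F(t_0)=F_0(t_0)$. Then $F\ge F_0$, $|\dot F|\le\sqrt\beta F$ and $F\to0$. In particular $2g\le c_1/\sqrt\beta$, and (11) and (12) hold on $[t_0,\infty)$. Proposition 2.2 gives the lift. ∎

### 2.4. Case $\alpha(t)=4/t$, $\delta(t)=t/2$, $\beta\equiv1$

This case illustrates the transfer of trajectory convergence and tests the cost in Theorem 2.1. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

**Corollary 2.1.** *Let $f$ be convex with $L$-Lipschitz gradient. Suppose that positive bounds $R\ge\|x_0-x^*\|$ and $R_\lambda\ge\|\lambda^*\|$ are given. Multiply $(A,b)$ by $R_\lambda/R$. Run the algorithm for the rescaled problem with the above coefficients, $\sigma=0$, $w(t)=t$, $t_0=L_A^{-1/2}$ and $\eta=\min\{1,R,R/t_0,R^2/t_0^2\}$, starting at rest from $(x_0,0)$.*

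*Then the computed path converges weakly to a saddle point of the rescaled problem. In terms of the original data, it reaches $|f(x)-f^*|+R_\lambda\|Ax-b\|\le\varepsilon$ within*

$$\widetilde{\mathcal O}\Big(1+R\sqrt{L/\varepsilon}+\frac{\|A\|RR_\lambda}\varepsilon\Big)$$

*calls.*

*Proof.* We work with the rescaled data, so that $\|\lambda^*\|\le R$. First consider any solution of (2) for any convex $C^1$ objective, with $\int t\|\epsilon\|<\infty$. For $u=(u_1,u_2)\in\mathcal H_1\times\mathcal H_2$, put $W=z+\frac t2\dot z$ and

$$E_u=\frac{t^2}4\big(\mathcal L(x,u_2)-\mathcal L(u_1,\lambda)\big)+\frac12\|W-u\|^2+\frac14\|z-u\|^2.$$

Differentiation and convexity give, as in [1, 4],

$$\dot E_u\le\tfrac t2\|\epsilon\|\,\|W-u\|.$$

Taking $u=z^*$ gives $\sqrt{E_{z^*}(t)}\le\sqrt{E_{z^*}(t_0)}+\int t\|\epsilon\|$. This bounds $z$ and $W$ and proves uniform dissipativity. Every $E_u$ is then bounded above. By weak lower semicontinuity, every weak cluster point of $z$ is a saddle point.

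For uniqueness we subtract two energies, as in [25]. If $u,u'$ are saddle points, then $E_u$ and $E_{u'}$ converge. Their first terms agree, because $A^Tu_2=A^Tu_2'$. So $3y+t\dot y$ converges, where $y=\langle z,u-u'\rangle$. Hence $y$ converges, and $z$ has only one weak cluster point.

Conditions (H) and (3) hold with $\omega=C(t^{-1}+\sqrt{L_A}+\|A\|t)$. Theorem 2.1(iii) now gives weak convergence of the computed path.

For its lift, take $u_1=(x^*,0)$ and $\|u_2\|\le2R$. The choices of $t_0$ and $\eta$ give $E_u\le CR^2$ for all $t$. Therefore

$$f(x)-f^*+2R\|Ax-b\|\le CR^2/t^2,\qquad f(x)-f^*\ge-R\|Ax-b\|.$$

Finally, $N(t)\le C(1+\sqrt L\,t+\|A\|t^2)$. Take $t^2$ of order $R^2/\varepsilon$ and undo the rescaling. ∎

**Remark 2.2.** By [15, Theorem 1], for every deterministic first-order method and every $Q$, there is a quadratic problem in sufficiently large dimension on which the objective error after $Q$ calls is at least a constant times

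$$\frac{L\|x^*\|^2}{Q^2}+\frac{\|A\|\|x^*\|\|\lambda^*\|}Q .$$

For quadratics, gradients determine function values up to a constant. Corollary 2.1 matches both terms up to logarithms. In particular, the term $\|A\|\beta\delta$ cannot be dropped from the frequency $\omega$.

The enlargement of the space is also necessary. Theorem 2.1 achieves a perturbation of size $\eta$ at a cost polylogarithmic in $1/\eta$. For the original objective, the cost is at least of order $1/\eta$.

**Proposition 2.3.** *Fix continuous positive $\alpha,\beta$ and $T>t_0$. There is $c_2>0$ with the following property. Suppose that a deterministic algorithm makes at most $Q$ calls and returns a real path with $x(t_0)=0$ and $\dot x(t_0)=1$. Then for some coercive convex $f$ with 2-Lipschitz derivative,*

$$\int_{t_0}^T|\ddot x+\alpha\dot x+\beta f'(x)|\ge\frac{c_2}{Q+1}.$$

*Proof.* Run the algorithm on $f_0(x)=x^2/2$. We may assume that the integral for $f_0$ is below a small constant. By Gronwall's lemma, $\dot x\in[\frac12,2]$ on a fixed initial interval. So $x$ sweeps a fixed interval $[0,a]$.

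The queries cut $[0,a]$ into at most $Q+1$ intervals $[a_i,a_i+l_i]$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi''|\le1$, and put

$$f_1(x)=f_0(x)+\sum_il_i^2\,\chi\big((x-a_i)/l_i\big).$$

This function is admissible and gives the same answers, hence the same path. The integral of $\beta|f_1'(x)-f_0'(x)|$ is at least a constant times $\sum l_i^2\ge a^2/(Q+1)$. So the claim holds for $f_0$ or for $f_1$. ∎

### 2.5. Summary of results

Let $\alpha(t)=\alpha_0t^{-r}$ and $\delta(t)=\delta_0t^s$. Table 1 lists the scalings for which [1] proves its best rates for $|f(x)-f^*|+\|Ax-b\|$, under the condition $\int t^\rho\|\epsilon\|<\infty$.

In the first two rows, $q=s$ if $r=0$, and $0<q<r+s$ otherwise. In the first row, $\Phi(t)=t^{1-s}/(\delta_0(1-s))$, and $\alpha_0\delta_0>1$ is required if $r=s$.

**Table 1.** Rates in time, and the resulting exponents in the number of calls.

| Coefficients | $\beta(t)$ | $\rho$ | Rate in $t$ | $\kappa$ |
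|---|---|---|---|---|
| $0\le r\le s<1$ | $t^{-q}e^{\Phi(t)}$ | $q/2$ | $e^{-\Phi(t)}$ | $1$ |
| $0\le r<s=1$, $\delta_0q\le1$ | $t^{1/\delta_0-q}$ | $q/2$ | $t^{-1/\delta_0}$ | $\frac1{1+\delta_0(2-q)}$ |
| $r=s=1$, $0\le q\le\alpha_0\le3$, $\delta_0=\frac3{2\alpha_0+q}$ | $t^q$ | $\frac{\alpha_0-q}3$ | $t^{-(2\alpha_0+q)/3}$ | $\frac{2\alpha_0+q}{3(q+2)}$ |
| $r=s=1$, $2\le1/\delta_0<\alpha_0-1$ | $t^{1/\delta_0-2}$ | $1$ | $t^{-1/\delta_0}$ | $1$ |

**Corollary 2.2.** *Let $f$ be convex with Lipschitz gradient. Take the coefficients from a row of Table 1, with $t_0$ sufficiently large and $w=t^\rho$. Then the computed path has a lift on $[t_0,\infty)$ and satisfies the listed rate. With a budget of $Q$ calls, its error is $\widetilde{\mathcal O}(Q^{-\kappa})$. If $A=0$, the error is $\widetilde{\mathcal O}(Q^{-2\kappa})$.*

*Proof.* In every row, $\beta$ and $\delta$ are bounded below, while $\alpha$ and the logarithmic derivatives of the coefficients are bounded. So (H) and (3) hold with $\omega$ a large multiple of $\beta\delta$. If $A=0$, a large multiple of $\sqrt\beta$ suffices.

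The energies in [1, Section 2 and Appendix A.1] have the form

$$E=t^{2\rho}\Big(\beta\big(\mathcal L^\sigma(x,\lambda^*)-f^*\big)+\frac12\Big\|\dot z+\frac{z-z^*}\delta\Big\|^2+\frac{a(t)}{2\delta^2}\|z-z^*\|^2\Big).$$

For large $t_0$ they satisfy $\dot E\le\sqrt{2E}\,t^\rho\|\epsilon\|$, where $a$ depends only on the coefficients and $\inf a>0$. In the third row with $\alpha_0=3$ and $q=0$, we use here their energy with $\rho=\frac12$.

Thus $\mathcal V=\mathcal O(1/(t^{2\rho}\beta))\to0$, uniformly as Definition 2.2 requires. Theorem 2.1(iii) provides the lift, and the rate theorems of [1] apply to it.

Finally, $\|\dot z\|=\mathcal O(\sqrt\beta)$, so $\Lambda_k=\mathcal O(\log N(t_k))$. Integrating $\omega$ gives the exponents. ∎

## 3. Conclusion

For analytic coefficients and convex objectives with Lipschitz gradient, an explicit first-order algorithm can produce exact projections of trajectories of the perturbed dynamic (2). Its cost is $\int\omega$ up to logarithms. Under uniform dissipativity and (3), its entire run is the projection of one trajectory. Both rates and convergence theorems then pass from the dynamic to the algorithm. The cost also gives time scaling a computational meaning: the exponential rates of [1] and their Nesterov-type rates yield the same order $\widetilde{\mathcal O}(1/Q)$.

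The principle does not cover theorems that need finite dimension, strong convexity, a Lipschitz constant for the gradient, or an exactly vanishing perturbation. The power $13$ has not been optimized, and the algorithm is not proposed for practical use. Whether the logarithmic factor and the analyticity assumption can be removed for (2) remains open.

## Appendix A. Some auxiliary results

### A.1. Propagation with a fixed slope

The *frozen system* is (2) with $\nabla f(x)$ replaced by a given $G$. Write $h=h_k$ and $Z=(x,\lambda,h\dot x,h\dot\lambda)$.

**Lemma A.1.** *Assume (H), and let $\bar t\in[t_k,t_{k+1}]$.*

*(a) Let $Z(\bar t)$, a constant vector $G$ and $p\ge2$ be given, and put*

$$M=\|Z(\bar t)\|+\frac{\|G\|+(1+\sigma\|A\|)\|b\|}{L_A}.$$

*With at most $Cp$ products by $A$ and $A^T$, one can compute a solution of the frozen system on $[\bar t,t_{k+1}]$ such that $x$ is a polynomial of degree at most $p$, $\|Z\|\le CM$, and $h^2\|\epsilon\|\le C2^{-p}M$.*

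*(b) Suppose that two solutions of frozen systems have the same state at $\bar t$, and that their possibly time-dependent terms $-\beta G+\epsilon$ differ by at most $K$. Then their primal components differ by at most $CK(t-\bar t)^2$ for $\bar t\le t\le t_{k+1}$.*

*Proof.* In the variable $v=(t-\bar t)/h$, the unperturbed frozen system is a linear system for $Z$. By (H), it is holomorphic for $|v|\le4$, its matrix has norm at most $C$, and its forcing has norm at most $CM$. Its solution is therefore bounded by $CM$ on that disc.

Let $x$ be the Taylor polynomial of degree $p$ of the primal component. By Cauchy's estimates, the truncation error and its first two derivatives in $v$ are at most $C2^{-p}M$ on $[0,1]$. The recursion for the Taylor coefficients needs a bounded number of new products at each order.

Define $\lambda$ by solving the dual equation exactly with this $x$. It is a combination, with scalar functions as coefficients, of its initial data, of $b$, and of the images under $A$ of the coefficients of $x$. The error in $(\lambda,h\dot\lambda)$ is at most $C2^{-p}M$. Substitution in the primal equation proves (a).

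For (b), Gronwall's lemma bounds the difference of the states $Z$ by $ChK(t-\bar t)$. Integrating the velocity difference gives the claim. ∎

### A.2. Convex extension

The next lemma is a form of the extension theorems in [22, 23]. We include the proof, which uses the formula of [23].

**Lemma A.2.** *Let values $V_P$ and vectors $\nabla_P$ be given on a nonempty subset of a Hilbert space, with*

$$D(P,P')=V_P-V_{P'}-\langle\nabla_{P'},P-P'\rangle\ge0.$$

*Suppose that for each $\varepsilon>0$ there is $M_\varepsilon$ such that all pairs satisfy*

$$\|\nabla_P-\nabla_{P'}\|\le\varepsilon+M_\varepsilon\sqrt{D(P,P')}.$$

*Then some convex $C^1$ function on the whole space has these values and gradients. If the hypothesis also holds for $\varepsilon=0$, its gradient can be taken Lipschitz.*

*Proof.* Put $\ell_P(z)=V_P+\langle\nabla_P,z-P\rangle$ and $\mu(a)=\inf_\varepsilon(\varepsilon+M_\varepsilon^2a)$, where the infimum is over the admissible $\varepsilon$. The function $\mu$ is concave and nondecreasing, and $\mu(0+)=0$. With $a=\|z-P\|$,

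$$\ell_{P'}(z)-\ell_P(z)=-D(P,P')+\langle\nabla_{P'}-\nabla_P,z-P\rangle\le a\mu(a).$$

Put $\Psi(z)=2\int_0^{\|z\|}\mu$. Concavity of $\mu$ gives $\Psi(z)\ge\|z\|\mu(\|z\|)$ and $\|\nabla\Psi(z)-\nabla\Psi(z')\|\le6\mu(\|z-z'\|)$. Hence the function

$$u=\inf_P\big(\ell_P+\Psi(\cdot-P)\big)$$

lies above every $\ell_{P'}$ and satisfies

$$u(z+v)+u(z-v)-2u(z)\le12\|v\|\mu(\|v\|).$$

Its convex envelope $\tilde f$ satisfies the same inequality, as one sees by translating all points of a convex combination by $\pm v$. Also $\ell_P\le\tilde f\le\ell_P+\Psi(\cdot-P)$ for every $P$.

So $\tilde f$ is continuous and convex. The bound on its second differences makes it differentiable, and its gradient has modulus of continuity $C\mu$. The two-sided bound identifies its value and gradient at each $P$. If $\varepsilon=0$ is admissible, then $\mu(a)\le M_0^2a$, and the gradient is Lipschitz. ∎
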